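\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\title{On the Implicit Bias of Initialization Shape:\\ A Cubic Identity in Place of Mirror Descent}
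\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many predictors fit the data, the one that gradient flow finds depends on the relative size of the layers at initialization. Azulay et al.\ (2021) determined this dependence exactly for a two-layer linear network with one hidden neuron. Their proof turns the dynamics of the predictor into a time-warped mirror flow and solves a differential equation for its potential. Here we prove their theorem in full by elementary algebra. Written in terms of the weights, their regularizer is a cubic polynomial. On the set of interpolating predictors it equals a constant plus two nonnegative terms, which vanish together only at the limit of the flow. The argument never differentiates the regularizer and does not appeal to convexity. We also give short proofs of the other results of their paper.
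\end{abstract}

\section{Introduction}

An overparameterized model can fit its training set in many ways, and the training algorithm chooses among them. An exact description of this \emph{implicit bias} is a function that the learned predictor minimizes among all predictors with zero training error. For the square loss, such descriptions are usually obtained by showing that the predictor follows a mirror flow \citep{gunasekar2018}. This works for diagonal linear networks \citep{woodworth2020}, and more generally for commuting parametrizations \citep{li2022}.

Fully connected networks fall outside this class, even with a single hidden neuron. \citet{azulay2021} overcame the obstacle by rescaling time. Their central result, Theorem~2 of their paper, gives a closed-form regularizer for one linear neuron, at every scale of initialization and every nonnegative imbalance between the layers. Their results on wide networks and on the leaky ReLU neuron rest on the same computation.

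The later treatments of this theorem that we know keep the time-warped mirror flow. \citet{kunin2024} use it to reach negative imbalance. \citet{vega2026} develop a well-posedness and convergence theory for such flows and give a compact derivation for balanced initialization. They set the unbalanced case aside on account of its technical computations (their Remark~3.7).

\paragraph{Our Contributions:} We show that the theorem needs no such machinery.
\begin{itemize}
\item We prove Theorem~2 of \citet{azulay2021} under its original hypotheses, with global optimality and uniqueness, by expanding one cubic polynomial. Section~\ref{sec:lift} explains the idea. \textbf{The whole proof is in Appendix~\ref{app:main}}, and it starts from the gradient flow equations.
\item The same identity covers negative imbalance (Section~\ref{sec:fc}), wide balanced networks (Section~\ref{sec:fc}) and the leaky ReLU neuron (Section~\ref{sec:leaky}).
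\end{itemize}
For completeness we also give direct proofs of the two remaining results of that paper, on diagonal networks and on vanishing initialization. These follow known routes and are not used in the main proof. Our statements carry the same numbers as their counterparts in \citet{azulay2021}, to whom they are due.

\section{Preliminaries and Setup}

The samples $\x^{(1)},\dots,\x^{(N)}$ are the columns of $\X\in\R^{d\times N}$, which may have any rank, and the labels form $\y\in\R^N$. A model $f(\x;\theta)$ is trained by the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ of
\[
\mathcal L(\theta)=\frac1{2N}\sum_{n=1}^N\big(y^{(n)}-f(\x^{(n)};\theta)\big)^2 .
\]
When $f(\x;\theta)=\tw^\top\x$, we call $\tw=\tw(\theta)$ the predictor and write
\[
\br(t)=\tfrac1N\big(\y-\X^\top\tw(t)\big),\qquad \cS=\{\bb\in\R^d:\X^\top\bb=\y\}.
\]
As in \citet{azulay2021}, convergence to zero loss is a hypothesis: ``$\tw(\infty)\in\cS$'' means that $\tw(t)$ has a limit and that this limit lies in $\cS$. Our main model is the single neuron $\tw=a\w$, with $a\in\R$ and $\w\in\R^d$. Its gradient flow is
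\begin{equation}\label{eq:flow}
\dot a=\w^\top\X\br,\qquad \dot\w=a\,\X\br .
\end{equation}

\textbf{Notation.} A subscript $0$ marks a value at time $0$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\circ$ for the entrywise product. The \emph{imbalance} of the neuron is $\delta=a_0^2-\|\w_0\|^2$.

\section{Background: Deriving the Implicit Bias by Time Warping}\label{sec:background}

The existing proof works with the predictor. From Eq.~\eqref{eq:flow} one gets $\frac{d}{dt}\tw=(a^2\mathbf I+\w\w^\top)\X\br$. One inverts this matrix by the Sherman--Morrison formula and eliminates $a$ and $\w$, which gives $\mathbf H(\tw)\frac{d}{dt}\tw=\X\br$. The matrix field $\mathbf H$ is not a Hessian, so one looks for a scalar function $g$ and a potential $q$ with $g\mathbf H=\nabla^2q$. A radial ansatz reduces this to a second-order differential equation, which is integrated twice. Then
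\[
\nabla q(\tw(\infty))=\X\int_0^\infty g(\tw(t))\,\br(t)\,dt ,
\]
after an argument that the integral is finite. This is the KKT condition for minimizing $q$ on $\cS$, and strict convexity of $q$ turns it into optimality.

Even when $q$ is known in advance, this route requires the Hessian of an expression with nested radicals, and a comparison of that Hessian with $\mathbf H$. The calculation is short for $\delta=0$ \citep[Theorem~3.1]{vega2026}, although the Hessian is then undefined at the origin. Our proof uses none of these steps, and is the same for $\delta=0$ and $\delta>0$.

\section{Diagonal Linear Networks}

We first dispose of the model $\tw=\bu_+\circ\bv_+-\bu_-\circ\bv_-$, for which no time warping was needed.

\begin{theorem}\label{thm:diag}
Let $\bu_+(0)=\bu_-(0)=\bu$ and $\bv_+(0)=\bv_-(0)=\bv$, with $\sqrt{k_i}=2(u_i^2+v_i^2)>0$. If $\tw(\infty)\in\cS$, then $\tw(\infty)$ is the unique minimizer on $\cS$ of
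\[
Q_{\boldsymbol k}(\bb)=\sum_{i=1}^d\frac12\int_0^{\beta_i}\operatorname{arcsinh}\Big(\frac{2s}{\sqrt{k_i}}\Big)\,ds .
\]
\end{theorem}

Appendix~\ref{app:diag} proves this by solving the equations explicitly. That is the method of \citet{woodworth2020}, applied to the sums and differences of the two layers, and we claim no novelty for it.

\section{Lifting the Regularizer to the Weights}\label{sec:lift}

Two standard facts can be read off Eq.~\eqref{eq:flow}. First, $a^2-\|\w\|^2$ is constant \citep{arora2018,du2018}. Second, $\w-\w_0$ stays in the span of the data, a fact used by \citet{yun2021} and \citet{min2021} to study convergence to the minimum-norm solution. In the balanced case it also appears, written in terms of the predictor, in Corollary~3.8 of \citet{vega2026}.

\citet{azulay2021} use the first fact to eliminate the weights. We make the same substitution in the opposite direction, and give weights to every \emph{competing} predictor. That is, we write $\bb=b\bv$ with $(b,\bv)$ in
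\[
\cH=\{(b,\bv)\in\R\times\R^d:\ b\ge0,\ b^2-\|\bv\|^2=\delta\}.
\]
All the radicals in their regularizer $q$ then disappear. If $a_0>0$, any two points $(a,\w)$ and $(b,\bv)$ of $\cH$ turn out to satisfy
\[
4q(\bb)=\underbrace{(b-a)^2(b+2a)+3b\|\bv-\w\|^2}_{\text{nonnegative, and zero at }(b,\bv)=(a,\w)}\;+\;6(\w-\w_0)^\top\bb-2a^3 .
\]
Take for $(a,\w)$ the final weights. By the second fact, the last two terms are constant on $\cS$, and so $a\w$ is the minimizer.

\paragraph{Relation to Mirror Descent.} In hindsight, the bracketed expression is four times the Bregman divergence of $q$, and the last step is the classical projection argument \citep{bregman1967,gunasekar2018}. What we have not found in earlier work is the polynomial form of this divergence. It makes nonnegativity evident, and it connects $q$ to the flow without any equation for the predictor.

\section{Fully Connected Linear Networks}\label{sec:fc}

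We now state the main theorem, with the regularizer exactly as \citet{azulay2021} give it.

\begin{theorem}\label{thm:main}
Let $(a(t),\w(t))$ follow Eq.~\eqref{eq:flow}, with $\delta\ge0$ and $\tw_0=a_0\w_0\ne\mathbf 0$. If $\tw(\infty)\in\cS$, then $\tw(\infty)$ is the unique minimizer on $\cS$ of $q(\bb)=\hat q_\delta(\|\bb\|)+\z^\top\bb$, where
\[
\hat q_\delta(x)=\frac{\Big(x^2-\frac\delta2\Big(\frac\delta2+\sqrt{x^2+\frac{\delta^2}4}\Big)\Big)\sqrt{\sqrt{x^2+\frac{\delta^2}4}-\frac\delta2}}{x},
\qquad
\z=-\frac32\sqrt{\sqrt{\|\tw_0\|^2+\tfrac{\delta^2}4}-\tfrac\delta2}\;\frac{\tw_0}{\|\tw_0\|},
\]
and $\hat q_\delta(0)$ is defined by continuity.
\end{theorem}

We prove it in Appendix~\ref{app:main}. The cubic identity does not depend on the sign of $\delta$, so the same proof gives the extension to $\delta<0$ of \citet{kunin2024}; see Appendix~\ref{app:negative}.

Next consider $m$ hidden neurons, so that $\tw=\sum_ia_i\w_i=\W\ba$ with $\W=(\w_1,\dots,\w_m)$ and $\ba\in\R^m$. A strictly balanced network behaves as a single neuron.

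\begin{proposition}\label{prop:balanced}
Suppose that $\W_0^\top\W_0=\ba_0\ba_0^\top$ and $\tw_0\neq\mathbf 0$. If $\tw(\infty)\in\cS$, then $\tw(\infty)$ is the unique minimizer on $\cS$ of $\|\bb\|^{3/2}-\frac32\|\tw_0\|^{-1/2}\tw_0^\top\bb$.
\end{proposition}

The reduction is in Appendix~\ref{app:balanced}. We state the result on vanishing initialization with an explicit error bound. Let $\bb^\star$ be the point of $\cS$ of least norm.

\begin{theorem}\label{thm:small}
Let $\varepsilon=\max\{\|\W_0\|^2,\|\tw_0\|\}$. If $\tw(\infty)\in\cS$, then
\[
\|\tw(\infty)-\bb^\star\|\le3\varepsilon+\sqrt{\varepsilon\|\bb^\star\|}.
\]
In particular, if $\delta_i=a_i(0)^2-\|\w_i(0)\|^2\ge0$ for every $i$, then $\tw(\infty)\to\bb^\star$ as $\sum_i\|a_i(0)\w_i(0)\|\to0$.
\end{theorem}

Appendix~\ref{app:small} contains the proof. \citet{azulay2021} do not repeat the condition $\delta_i\ge0$ in their Theorem~3, but their proof inherits it from the single-neuron computation. An example in the same appendix shows that it cannot simply be dropped.

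\section{Two-Layer Single Leaky ReLU Neuron}\label{sec:leaky}

Finally, let $f(\x;a,\w)=a\,\sigma(\w^\top\x)$, where $\sigma(s)=\max(s,\rho s)$ and $\rho>0$. A gradient flow is now a locally absolutely continuous curve that satisfies Eq.~\eqref{eq:flow} for almost every $t$, with
\[
r_n=\tfrac1N\,c_n\big(y^{(n)}-a\,\sigma(\w^\top\x^{(n)})\big),\qquad c_n(t)\in\partial\sigma\big(\w(t)^\top\x^{(n)}\big).
\]
For a $C^1$ objective with equality constraints, a \emph{KKT point} is a feasible point at which the gradient of the objective is a linear combination of Clarke subgradients, one for each constraint.

\begin{theorem}\label{thm:leaky}
Let $\delta\ge0$ and $a_0\w_0\ne\mathbf 0$, and let $q$ be as in Theorem~\ref{thm:main}. If the flow converges to a point with zero loss, then that point is a KKT point of
\[
\min_{b,\bv}\ q(b\bv)\quad\text{s.t.}\quad b\,\sigma(\X^\top\bv)=\y .
\]
\end{theorem}

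Appendix~\ref{app:leaky} derives this from the cubic identity.

\section{Conclusion}

The implicit bias of a single linear neuron follows from two elementary invariants and one polynomial identity. The complexity of the known regularizer comes from expressing it in terms of the predictor. Taking $(a,\w)=(a_0,\w_0)$ in Section~\ref{sec:lift} shows that, up to an additive constant, $4q$ equals
\[
(b-a_0)^2(b+2a_0)+3b\|\bv-\w_0\|^2 ,
\]
a weighted sum of the squared distances of the two layers from their initial values.

\appendix

\section{Proof of Theorem~\ref{thm:diag}}\label{app:diag}

\begin{proof}
Put $\bh(t)=\X\int_0^t\br$. Fix a coordinate and drop its index. The flow is $\dot u_\pm=\pm v_\pm\dot h$, $\dot v_\pm=\pm u_\pm\dot h$, so
\[
u_\pm+v_\pm=(u+v)e^{\pm h},\qquad u_\pm-v_\pm=(u-v)e^{\mp h}.
\]
Hence $4u_\pm v_\pm=(u+v)^2e^{\pm2h}-(u-v)^2e^{\mp2h}$, and $\tilde w=(u^2+v^2)\sinh2h=\frac{\sqrt k}2\sinh 2h$. This says that $\nabla Q_{\boldsymbol k}(\tw(t))=\bh(t)\in\range\X$. The range is closed, so it also contains $\nabla Q_{\boldsymbol k}(\tw(\infty))$. Thus $\tw(\infty)$ is a critical point of the strictly convex function $Q_{\boldsymbol k}$ restricted to the affine space $\cS$, and is therefore its unique minimizer there.
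\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Changing the sign of both $a$ and $\w$ preserves Eq.~\eqref{eq:flow} and $\tw$, so we may assume $a_0>0$. Recall that $\cH=\{(b,\bv):b\ge0,\ b^2-\|\bv\|^2=\delta\}$.

\medskip\noindent\textbf{Step 1: the flow.}
By Eq.~\eqref{eq:flow}, $a\dot a=\w^\top\dot\w$ and $\dot\w\in\range\X$. So at all times $a^2-\|\w\|^2=\delta$ and $\w-\w_0\in\range\X$. In particular $\|\w\|\le|a|$. This gives $|\dot a|\le\|\X\br\|\,|a|$, so $a(t)\ge a_0\exp(-\int_0^t\|\X\br\|)>0$. It also gives $\|\w\|^2\le\|\tw\|$, so the weights are bounded. From now on let $(a,\w)$ denote an accumulation point of the weights as $t\to\infty$. Since $\cH$ and $\range\X$ are closed,
\begin{equation}\label{eq:limit}
(a,\w)\in\cH,\qquad a\w=\tw(\infty),\qquad \w-\w_0=\X\bnu\ \text{ for some }\bnu\in\R^N .
\end{equation}

\medskip\noindent\textbf{Step 2: the regularizer.}
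Every $\bb\in\R^d$ can be written as $b\bv$ with $(b,\bv)\in\cH$, because $s\sqrt{s^2+\delta}$ increases continuously from $0$ to $\infty$ for $s\ge0$. With $x=\|\bb\|=b\|\bv\|$ and $\delta=b^2-\|\bv\|^2$, we have $\sqrt{x^2+\delta^2/4}=\frac12(b^2+\|\bv\|^2)$. Adding $\delta/2$ to this gives $b^2$, and subtracting $\delta/2$ gives $\|\bv\|^2$. Therefore
\begin{equation}\label{eq:lift}
\hat q_\delta(\|\bb\|)=\frac{\big(b^2\|\bv\|^2-\frac\delta2b^2\big)\|\bv\|}{b\|\bv\|}=b\Big(\|\bv\|^2-\frac\delta2\Big),
\end{equation}
and the two ends agree at $\bb=\mathbf 0$ by continuity. The same substitution for $\tw_0=a_0\w_0$ gives $\z=-\frac32\w_0$.

\medskip\noindent\textbf{Step 3: the identity.}
Let $D=(b-a)^2(b+2a)+3b\|\bv-\w\|^2$. Expand, and then use $b^2=\|\bv\|^2+\delta$, $a^2-\|\w\|^2=\delta$ and Eq.~\eqref{eq:lift}:
\begin{align}
D&=b^3+3b\|\bv\|^2-3b\big(a^2-\|\w\|^2\big)-6\w^\top\bb+2a^3\nonumber\\
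&=4\hat q_\delta(\|\bb\|)-6\w^\top\bb+2a^3 .\label{eq:identity}
\end{align}
For $\bb\in\cS$, Eq.~\eqref{eq:limit} gives $(\w-\w_0)^\top\bb=\bnu^\top\y$, and so
\[
4q(\bb)=4\hat q_\delta(\|\bb\|)-6\w_0^\top\bb=D+\big(6\bnu^\top\y-2a^3\big).
\]
The term in parentheses does not depend on $\bb$. Since $a,b\ge0$, we have $D\ge0$, with equality at $(b,\bv)=(a,\w)$. Conversely, $D=0$ forces $b=a$ and $b(\bv-\w)=\mathbf 0$, so that $\bb=a\w=\tw(\infty)$.
\end{proof}

\subsection{Extension to negative imbalance}\label{app:negative}

Let $\delta<0$ and $\tw(\infty)\in\cS$. The two invariants of Step~1 still hold, and the weights are bounded because now $a^2\le\|\tw\|$. Take an accumulation point $(a,\w)$ and a sign $s\in\{\pm1\}$ with $sa\ge0$. Every $\bb$ still factors over $\cH$, since $b\sqrt{b^2-\delta}$ increases from $0$ to $\infty$ for $b\ge0$, and Eq.~\eqref{eq:lift} is unchanged. Step~3, applied to $(sa,s\w)$ and $s\w_0$, shows that $\tw(\infty)$ is the unique minimizer on $\cS$ of
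\[
\hat q_\delta(\|\bb\|)-\tfrac32\,s\,\w_0^\top\bb .
\]
If $\tw(t)$ never vanishes, we may take $s=\sign a_0$, and this function is $q$. That is Theorem~3.1 of \citet{kunin2024} with unit learning rates, whose objective is $\frac{2\sqrt2}3q$.

\section{Proof of Proposition~\ref{prop:balanced}}\label{app:balanced}

For any initialization, the flow is $\dot\ba=\W^\top\X\br$, $\dot\W=\X\br\,\ba^\top$. So for each fixed $\bc\in\R^m$ the pair $(\bc^\top\ba,\W\bc)$ solves Eq.~\eqref{eq:flow}, with $\br$ the residual of the whole network. In particular,
\begin{equation}\label{eq:conserved}
(\bc^\top\ba)^2-\|\W\bc\|^2=(\bc^\top\ba_0)^2-\|\W_0\bc\|^2\qquad\text{for all $\bc$ and all $t$.}
\end{equation}

\begin{proof}[Proof of the proposition]
By hypothesis, $\|\W_0\bc\|=|\bc^\top\ba_0|$ for every $\bc$. Let $\be=\ba_0/\|\ba_0\|$. For $\bc\perp\be$ the pair $(\bc^\top\ba,\W\bc)$ starts at zero. It stays there, because Eq.~\eqref{eq:flow} is a linear system once $\br(t)$ is given. Hence $\ba=(\be^\top\ba)\be$ and $\tw=(\be^\top\ba)\W\be$. So $(\be^\top\ba,\W\be)$ is a single neuron with predictor $\tw$ and $\delta=0$. Theorem~\ref{thm:main} applies, with $\hat q_0(x)=x^{3/2}$ and $\z=-\frac32\|\tw_0\|^{-1/2}\tw_0$.
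\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

\begin{proof}
Let $\bP$ be the orthogonal projection onto $\ker\X^\top$. Like \citet{yun2021} and \citet{min2021}, we start from $\bP\W=\bP\W_0$, which gives $\|\bP\tw\|\le\|\W_0\ba\|$.

Fix a time, and write $\ba_0=\lambda\ba+\bc$ with $\bc\perp\ba$. Applying Eq.~\eqref{eq:conserved} to the vector $\bc$ and then to the vector $\ba$ gives
\[
\|\bc\|^4\le\|\W_0\bc\|^2\le\varepsilon\|\bc\|^2,\qquad (1-\lambda^2)\|\ba\|^4\le\|\tw\|^2 .
\]
By the first chain, $\|\bc\|^2\le\varepsilon$ and $\|\W_0\bc\|\le\varepsilon$, so $\|\lambda\W_0\ba\|=\|\tw_0-\W_0\bc\|\le2\varepsilon$. By the second inequality, $\kappa=\max\{1-\lambda^2,0\}\le1$ satisfies $\kappa\|\ba\|^2\le\|\tw\|$. Therefore
\[
\|\bP\tw\|^2\le(\lambda^2+\kappa)\|\W_0\ba\|^2\le4\varepsilon^2+\varepsilon\|\tw\| .
\]
Let $t\to\infty$ and put $E=\|\bP\tw(\infty)\|=\|\tw(\infty)-\bb^\star\|$. Then $E^2\le4\varepsilon^2+\varepsilon(\|\bb^\star\|+E)$, so
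\[
E\le\tfrac12\varepsilon+\sqrt{\tfrac{17}4\varepsilon^2+\varepsilon\|\bb^\star\|}\le3\varepsilon+\sqrt{\varepsilon\|\bb^\star\|}.
\]
Finally, if every $\delta_i\ge0$, then $\|\w_i(0)\|^2\le\|a_i(0)\w_i(0)\|$, and hence $\varepsilon\le\sum_i\|a_i(0)\w_i(0)\|$.
\end{proof}

\paragraph{An example with $\delta<0$.} Take one neuron and one sample $\x=(1,0)$ with label $1$. Let $\w_0=(1,1)$ and $a_0=\eta\in(0,1)$, and write $\w=(w_1,w_2)$. Then $w_2\equiv1$, $w_1^2-a^2\equiv1-\eta^2$, and $\frac d{dt}(aw_1)=(a^2+w_1^2)(1-aw_1)$. So $aw_1$ increases to $1$, and $\tw(\infty)=(1,A)$ with $A>0$ and $A^2(A^2+1-\eta^2)=1$. As $\eta\to0$ we have $\tw_0\to\mathbf 0$ but $A^2\to(\sqrt5-1)/2$, whereas $\bb^\star=(1,0)$.

\section{Proof of Theorem~\ref{thm:leaky}}\label{app:leaky}

\begin{proof}
Let $F(\bb)=\hat q_\delta(\|\bb\|)$. For any two points of $\cH$, Eq.~\eqref{eq:identity} gives $F(b\bv)-F(a\w)-\frac32\w^\top(b\bv-a\w)=D/4\ge0$. Using this also with the two points exchanged,
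\[
0\le F(b\bv)-F(a\w)-\tfrac32\w^\top(b\bv-a\w)\le\tfrac32(\bv-\w)^\top(b\bv-a\w).
\]
The factor $\bv$ in Step~2 of Appendix~\ref{app:main} depends continuously on $\bb$. Hence $F$ is $C^1$, with $\nabla F(a\w)=\frac32\w$ for all $(a,\w)\in\cH$.

Now let $(a,\w)$ be the limit of the flow, and let $s=\sign a_0$, so that $\z=-\frac32s\w_0$. Step~1 of Appendix~\ref{app:main} holds for any locally bounded $\br$. Applied to $s$ times the weights, it gives $(sa,s\w)\in\cH$ and $\w-\w_0\in\range\X$. Thus $\nabla q(a\w)=\frac32s(\w-\w_0)=\X\boldsymbol\mu$ for some $\boldsymbol\mu\in\R^N$. The gradient of $(b,\bv)\mapsto q(b\bv)$ at $(a,\w)$ is therefore
\[
\sum_{n=1}^N\mu_n\big(\w^\top\x^{(n)},\,a\x^{(n)}\big).
\]
Let $\gamma_n\in\{1,\rho\}$ be the right derivative of $\sigma$ at $\w^\top\x^{(n)}$. Then $\gamma_n(\w^\top\x^{(n)},a\x^{(n)})$ is a Clarke subgradient of the $n$th constraint, being the limit of its gradients at $(a,\w+\tau\x^{(n)})$ as $\tau\downarrow0$. Since $\gamma_n>0$, the coefficients $\mu_n/\gamma_n$ give the required linear combination.
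\end{proof}

\end{document}
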